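# Maximum likelihood over weak Besov balls and the role of the third index

Claude

*Autonomous unpublished manuscript*

## Summary

A weak Besov ball $\mathcal{WB}_{s,p,q}(C)$ has the same minimax rate as the strong ball $\mathcal B_{s,p,q}(C)$ that it contains. We ask whether the maximum likelihood estimator tells the two balls apart. It does, by a power of the sample size, and in favor of the larger one. For the quadratic loss and $s<1/2$, maximum likelihood over the strong ball misses the minimax rate for every $q$. Over the weak ball it attains that rate, with no logarithmic loss, if and only if $q\ge(1-2s)/(1+2s)$. Below this threshold we find its exact rate, whose exponent depends on $q$. For minimum distance estimators under Besov losses, we obtain the exact rate in the regular zone, and a necessary and sufficient condition for minimaxity, uniformly in the resolution, in all three zones.

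**Keywords:** least squares, maximum likelihood, minimax risk, non-Donsker classes, rate of convergence, weak Besov spaces.

## 1 Introduction

This paper concerns the maximum likelihood estimator (MLE) under a weak Besov constraint. We begin by recalling where these constraints come from and what is known about constrained maximum likelihood.

Weak Besov spaces restrict the number of wavelet coefficients above each threshold. They describe approximation by thresholding (Cohen, DeVore and Hochmuth (2000)) and they are the maxisets of thresholding estimators (Cohen, DeVore, Kerkyacharian and Picard (2001)). Rivoirard (2006) proved that weak and strong Besov balls share their minimax rates, in which $q$ affects at most a logarithm. His estimator is a thresholding rule tuned to the noise level. Here we take the ball itself as the model and maximize the likelihood over it.

With Gaussian noise the MLE is the least squares estimator. Entropy methods show that it is minimax over smoothness classes when $s>1/2$; see van de Geer (2000), and Wei, Fang and Wainwright (2020) for ellipsoids. In the non-Donsker range $s<1/2$ they only give the squared risk $n^{-s}$, and Birgé and Massart (1993) showed that this loss can be real. Chatterjee (2014) and Prasadan and Neykov (2024) characterize the risk for convex constraints, and the latter give ellipsoids on which it is suboptimal. Aolaritei, Jordan, Pathak and Ulichney (2025) determine when the MLE is minimax over an $l_p$ ball. Some non-Donsker classes are known to behave well. They include hyperrectangles, where the problem splits into coordinates, and, up to logarithms, monotone and set structured classes (Han, Wang, Chatterjee and Samworth (2019), Han (2021)). As Kur, Rakhlin and Guntuboyina (2020) observe, in the shape constrained examples the risk is of the order of the Gaussian complexity of the class, which may happen to be the minimax rate.

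Our first question is the risk of the MLE over a weak ball. With about $n$ coefficients, noise level $n^{-1/2}$ and $s>(1/p-1/2)_+$, Theorem 1 shows that the maximal quadratic risk is of order $n^{-e}$, where
$$
e=\begin{cases}\dfrac{2s}{2s+1}&\text{if } q\ge\dfrac{1-2s}{1+2s},\\[3mm] 2s\,\dfrac{2s+q(2s+1)}{4s+q(2s+1)}&\text{otherwise.}\end{cases}\tag{1}
$$
So the MLE is minimax at every admissible smoothness as soon as $q\ge1$. When $s<1/2$, its risk is polynomially smaller than the Gaussian complexity of the ball, which is of order $n^{-s}$.

Our second question is the comparison with strong balls. For $s<1/2$, Theorem 2 gives them the exponent $e=s$, which is the value of (1) at $q=0$. Proposition 1 shows that the gap is explained neither by the choice of the strong norm nor by the non-convexity of weak balls.

Our last question is whether the threshold persists in the critical and logarithmic zones. Theorem 3 shows that it does, but that the limiting value of $q$ then falls on the side of failure.

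The upper bounds come from a perturbation of the estimator that is specific to weak balls: a nonlinear change of amplitudes, which frees the same amount of the constraint at all small thresholds. The lower bounds use the reverse perturbation. Their underlying idea, that fitting the noise can crowd out the signal, is present in Birgé and Massart (1993) and Aolaritei *et al.* (2025).

Sections 2 and 3 introduce the balls and the estimator, and section 4 states the results. Theorem 1 is proved in section 5 and the other results in section 6. One limiting case of Theorem 1 is deferred to the Appendix.

## 2 Strong and weak Besov balls

### 2.1 Strong balls

We work with arrays of wavelet coefficients $\theta=(\theta_{jk})$, where $0\le j\le J$ and $1\le k\le 2^j$. Fix $0<s,p,q<\infty$ and set
$$
\lambda_j=2^{-j(s+\frac12)},\qquad w_j=2^{-j}\lambda_j^{-p},\qquad a_j(\theta)=\Big(w_j\sum_k|\theta_{jk}|^p\Big)^{1/p}.
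$$
The strong ball is $\mathcal B_{s,p,q}(C)=\{\theta:\sum_ja_j(\theta)^q\le C^q\}$.

### 2.2 Weak balls

**Definition 1.** *Let $N_j(\theta,\lambda)=\#\{k:|\theta_{jk}|\ge\lambda\}$ and*
$$
\Phi(\theta,\lambda)=\sum_j\big(w_jN_j(\theta,\lambda)\big)^{q/p}.
$$
*The weak ball is $\mathcal{WB}_{s,p,q}(C)=\{\theta:\Phi(\theta,\lambda)\le(C/\lambda)^q\text{ for all }\lambda>0\}$.*

Counting with a strict inequality gives the same set, so this is the ball of Rivoirard (2006), restricted to the levels $j\le J$. By scaling we take $C=1$, and we write $\mathcal B\subset\mathcal W$ for the two balls. Both are compact and invariant under permutations within levels. Both are *solid*: reducing the moduli of coefficients never leads out of the ball.

## 3 Minimum distance estimators and minimax risk

We observe
$$
y_{jk}=\beta_{jk}+\varepsilon z_{jk},\qquad 0\le j\le J,\quad 1\le k\le2^j,
$$
where $0<\varepsilon\le1$ and the $z_{jk}$ are independent $\mathcal N(0,1)$ variables. For $0\le s'<\infty$ and $1\le p'<\infty$, the loss is
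$$
\|\theta\|^{p'}=\sum_jv_j\sum_k|\theta_{jk}|^{p'},\qquad v_j=2^{jp'(s'+\frac12-\frac1{p'})}.
$$
Given a compact set $\Theta$, let $\hat\beta$ be any measurable minimizer of the criterion $\|y-\theta\|^{p'}$ over $\Theta$, and put
$$
R_{\varepsilon,J}(\Theta)=\sup_{\beta\in\Theta}\mathbb E_\beta\|\hat\beta-\beta\|^{p'}.
$$
For $s'=0$ and $p'=2$, this is the quadratic risk of the MLE. The estimator does not use $\varepsilon$.

We assume throughout that $\nu=s-s'-(1/p-1/p')_+>0$. If $\theta\in\mathcal W$, its $k$-th largest modulus at level $j$ is at most $(w_jk)^{-1/p}$. Hence
$$
v_j\sum_k|\theta_{jk}|^{p'}=O\big((1+j)2^{-jp'\nu}\big)\quad\text{uniformly on }\mathcal W,\tag{2}
$$
and $\mathcal W$ is bounded for the loss, uniformly in $J$.

The regular, critical and logarithmic zones $\mathcal R$, $\mathcal C$ and $\mathcal L$ correspond to $p(s+\frac12)-p'(s'+\frac12)$ being positive, zero and negative. We set
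$$
\tau=p'\,\frac{s'+\frac12}{s+\frac12}\ \text{ on }\mathcal R,\qquad \tau=p'\,\frac{s'+\frac12-\frac1{p'}}{s+\frac12-\frac1p}\ \text{ on }\mathcal C\cup\mathcal L .
$$
On $\mathcal R$ we have $\tau<\min(p,p')$. On $\mathcal C\cup\mathcal L$, the condition $\nu>0$ implies $s+\frac12>\frac1p$ and $p\le\tau<p'$, with $\tau=p$ exactly on $\mathcal C$. When all levels are observed, the minimax rate is
$$
\Psi(\varepsilon)=\begin{cases}\varepsilon^{p'-\tau}&\text{on }\mathcal R,\\ \varepsilon^{p'-\tau}\big(1+\log\frac1\varepsilon\big)^{\frac{p'-\tau}2+\gamma}&\text{on }\mathcal C\cup\mathcal L,\end{cases}
$$
where $\gamma=(1-p/q)_+$ on $\mathcal C$ and $\gamma=0$ on $\mathcal L$. See Donoho, Johnstone, Kerkyacharian and Picard (1997) for strong balls, and Rivoirard (2006) for weak balls on $\mathcal R\cup\mathcal C$. These results serve as benchmarks and are not used in the proofs.

## 4 Results and discussion

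### 4.1 Notations

The symbols $\lesssim$, $\gtrsim$ and $\asymp$ hide positive constants that depend only on $s,p,q,s',p'$. Let $j_*$ be the first level with $\lambda_j\le\varepsilon$, and let
$$
\Delta=\varepsilon/\lambda_J .
$$
Thus $\Delta\ge1$ means $J\ge j_*$, and $\Delta$ measures how far the model extends beyond the level where bias and variance balance.

### 4.2 Main results and comments

**Theorem 1.** *On $\mathcal R$, for all $\varepsilon$ and $J$ with $\Delta\ge1$,*
$$
R_{\varepsilon,J}(\mathcal W)\asymp\min\big\{1,\ \varepsilon^{p'-\tau}\Delta^\kappa\big\},\qquad \kappa=(\tau-1-q)_+\,\frac{p'-\tau}{p'-\tau+q}.
$$

**Theorem 2.** *On $\mathcal R$, for all $\varepsilon$ and $J$ with $\Delta\ge1$,*
$$
R_{\varepsilon,J}(\mathcal B)\asymp\begin{cases}\min\big\{1,\ \varepsilon^{p'-\tau}\Delta^{(\tau-1)_+}\big\}&\text{if }\tau\ne1,\\ \min\big\{1,\ \varepsilon^{p'-1}(1+\log\Delta)^{(1-1/q)_+}\big\}&\text{if }\tau=1.\end{cases}
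$$

**Theorem 3.** *On $\mathcal C\cup\mathcal L$, the following holds for every $\varepsilon$.*

- *If $q>\tau-1$, then $R_{\varepsilon,J}(\mathcal W)\lesssim\Psi(\varepsilon)$ for every $J$.*
- *If $q\le\tau-1$, then $\liminf_{J\to\infty}R_{\varepsilon,J}(\mathcal W)\ge2^{-p'}$.*

Thus the estimator over the weak ball attains the minimax rate uniformly in $J\ge j_*$ if and only if
$$
q\ge\tau-1\ \text{ on }\mathcal R,\qquad q>\tau-1\ \text{ on }\mathcal C\cup\mathcal L .
$$
In all other cases it is not even consistent uniformly in $J$. By (2), the upper bounds extend to infinite sequences if the levels above $J$ are estimated by zero and $J$ is large enough.

For the MLE we are always in $\mathcal R$, with $\tau=2/(2s+1)$. Taking $2^J=n$ and $\varepsilon=n^{-1/2}$ gives $\Delta=n^s$, and (1) follows. For instance, let $p=q=2$ and $s=1/4$, so that $\mathcal B$ is a Sobolev ellipsoid. The MLE over $\mathcal B$ has maximal risk of order $n^{-1/4}$, while the MLE over $\mathcal W$ has maximal risk of order $n^{-1/3}$. Al-Ghattas (2026) showed that enlarging a convex constraint can reduce the risk of least squares. Here the reduction is by a power of $n$.

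**Remark 1.** The threshold has a simple interpretation. To make room in a strong ball for coefficients of size $t$, one shrinks the other coefficients by a fixed proportion. The likelihood lost on the noise is then governed by $\sum v_j|\theta_{jk}|$. In a weak ball, it is enough to shrink a coefficient $x$ by about $|x|^{1+q}/t^q$. The loss is now governed by $\sum v_j|\theta_{jk}|^{1+q}$, which stays bounded over the small coefficients when $1+q>\tau$.

### 4.3 Changing the shape of the balls

**Proposition 1.** *Consider $\mathcal R$, with $\tau>1$.*

1. *Let $\Theta$ be any set of finitely supported sequences, and let $\Theta_J$ consist of those that vanish above level $J$. Suppose that, for some $C$ and all $J$, the set $\Theta_J$ is closed and $\mathcal B\subset\Theta_J\subset C\mathcal B$. Then $\inf_\varepsilon\liminf_{J\to\infty}R_{\varepsilon,J}(\Theta_J)>0$.*
2. *If $p'=2$ and $q>\tau-1$, then $R_{\varepsilon,J}(\operatorname{conv}\mathcal W)\lesssim\varepsilon^{2-\tau}$ for all $\varepsilon$ and $J$.*

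So no equivalent norm on the strong space repairs the estimator, whereas the convex hull of the weak ball inherits its optimality. We do not address efficient computation of $\hat\beta$, nor its exact rate for finite $J$ in the second case of Theorem 3.

## 5 Proof of Theorem 1

From now on $m=p'$. We write $i=(j,k)$ and $v_i=v_j$. If $\Theta$ is solid, each $\hat\beta_i$ lies between $0$ and $y_i$, since moving it to the nearest point of that segment would otherwise lower the criterion. For $0\le x\le x'\le a$ we shall use
$$
m(a-x')^{m-1}(x'-x)\le(a-x)^m-(a-x')^m\le ma^{m-1}(x'-x),\qquad a^m-(a-x)^m\ge a^{m-1}x.\tag{3}
$$

### 5.1 Two perturbations of the estimator

This subsection applies in all three zones. The first lemma inserts the large coefficients of one element of $\mathcal W$ into another.

**Lemma 1.** *Let $\beta,u\in\mathcal W$ and $t>0$. Let $S=\{i:|\beta_i|\ge t\}$. Let $T$ consist, at each level $j$, of $N_j(\beta,t)$ indices with the largest values of $|u_i|$. Put $E=S\cup T\cup\{i:|u_i|\ge t\}$ and*
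$$
\theta_i=\begin{cases}\beta_i& i\in S,\\ 0& i\in E\setminus S,\\ u_i\big(1+|u_i/t|^q\big)^{-1/q}& i\notin E.\end{cases}
$$
*Then $\theta\in\mathcal W$, and $0\le|u_i|-|\theta_i|\le q^{-1}t^{-q}|u_i|^{1+q}$ for $i\notin E$.*

**Proof:** If $\lambda\ge t$, only indices of $S$ are counted, so $\Phi(\theta,\lambda)\le\lambda^{-q}$. If $\lambda<t$, define $\lambda'$ by $(\lambda')^{-q}=\lambda^{-q}-t^{-q}$. Outside $E$, we have $|\theta_i|\ge\lambda$ if and only if $|u_i|\ge\lambda'$. By the choice of $T$,
$$
N_j(\theta,\lambda)\le N_j(\beta,t)+\big(N_j(u,\lambda')-N_j(\beta,t)\big)_+=\max\{N_j(\beta,t),N_j(u,\lambda')\}.
$$
Therefore $\Phi(\theta,\lambda)\le\Phi(\beta,t)+\Phi(u,\lambda')\le\lambda^{-q}$. The last claim follows from $1-(1+x)^{-1/q}\le x/q$. $\square$

The second lemma deletes some coefficients of the estimator and uses the freed room to enlarge others. Set $c=2^{-1-1/q}$.

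**Lemma 2.** *Let $\Theta=\mathcal W$. Let $D$ be a set of indices and let $b,\xi>0$ satisfy*
$$
\Phi(\hat\beta\mathbb 1_{D^c},\lambda)\le\lambda^{-q}-b\quad\text{for all }\lambda\le\xi .
$$
*With $G=\{i\notin D:|\hat\beta_i|\le c\min(\xi,|y_i|)\}$, we have*
$$
b\sum_{i\in G}v_i|y_i|^{m-1}|\hat\beta_i|^{1+q}\lesssim\sum_{i\in D}v_i|y_i|^{m-1}|\hat\beta_i| .
$$

**Proof:** Let $\theta_i$ equal $0$ on $D$, $\hat\beta_i(1+b|\hat\beta_i|^q)^{1/q}$ on $G$, and $\hat\beta_i$ elsewhere. Since $b\le\xi^{-q}$, we have $b|\hat\beta_i|^q\le1$ on $G$. Hence, on $G$,
$$
|\theta_i|\le\tfrac12\min(\xi,|y_i|),\qquad|\theta_i|-|\hat\beta_i|\gtrsim b|\hat\beta_i|^{1+q}.
$$
For $\lambda\ge\xi$, it follows that $\Phi(\theta,\lambda)\le\Phi(\hat\beta,\lambda)$. For $\lambda<\xi$, put $(\lambda')^{-q}=\lambda^{-q}+b$. Every nonzero $\theta_i$ satisfies $|\theta_i|^{-q}\ge|\hat\beta_i|^{-q}-b$, so
$$
\Phi(\theta,\lambda)\le\Phi(\hat\beta\mathbb 1_{D^c},\lambda')\le\lambda^{-q}.
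$$
Thus $\theta\in\mathcal W$. By (3), replacing $\hat\beta$ with $\theta$ lowers the criterion on $G$ by at least $m\sum_Gv_i|y_i/2|^{m-1}(|\theta_i|-|\hat\beta_i|)$. It raises the criterion on $D$ by at most $m\sum_Dv_i|y_i|^{m-1}|\hat\beta_i|$. The result follows because $\hat\beta$ is a minimizer. $\square$

For $0\le a\le m$, define
$$
V_a(\lambda)=\sup_{\theta\in\mathcal W}\sum_{|\theta_i|\ge\lambda}v_i(1+|z_i|)^a,\qquad U(t)=\int_0^t\lambda^{m-1}V_0(\lambda)\,d\lambda .
$$
Then $\sum_iv_i\min(|\theta_i|,t)^m\le mU(t)$ on $\mathcal W$. Define also
$$
F_t=\{i:|\beta_i|<t,\ |\hat\beta_i|<t\},\qquad P(t)=\sum_{i\in F_t}v_i|y_i|^{m-1}|\hat\beta_i|^{1+q}.
$$

**Proposition 2.** *If $\Theta=\mathcal W$ and $\beta\in\mathcal W$, then for every $t>0$,*
$$
\|\hat\beta-\beta\|^m\lesssim U(t)+\varepsilon^mV_m(t)+t^{-q}P(t),\tag{4}
$$
$$
t^{-q}P(t)\lesssim U(t)+\varepsilon^{m-1}t^{-q}\int_0^t\lambda^qV_{m-1}(\lambda)\,d\lambda .\tag{5}
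$$

**Proof:** Apply Lemma 1 with $u=\hat\beta$, and note that $E^c\subset F_t$. From $\|y-\hat\beta\|\le\|y-\theta\|$ and (3),
$$
\sum_Ev_i|y_i-\hat\beta_i|^m\le\sum_Ev_i|y_i-\theta_i|^m+\frac mq\,t^{-q}P(t).
$$
On $E$ we have $|y_i-\theta_i|\le\varepsilon|z_i|+\min(|\beta_i|,t)$ and $|\hat\beta_i-\beta_i|\le|y_i-\hat\beta_i|+\varepsilon|z_i|$. Each of the three sets forming $E$ is the set where some element of $\mathcal W$ has modulus at least $t$; for $T$, take a rearrangement of $\beta$. So $\sum_Ev_i|z_i|^m\le3V_m(t)$, which bounds the loss on $E$. The loss on $E^c$ is $\lesssim U(t)$, and (4) follows.

For (5), use $|y_i|^{m-1}\lesssim|\beta_i|^{m-1}+|\varepsilon z_i|^{m-1}$. On $F_t$ we have $t^{-q}|\beta_i|^{m-1}|\hat\beta_i|^{1+q}\le|\beta_i|^m+|\hat\beta_i|^m$, which gives the term $U(t)$. The other term comes from writing $|\hat\beta_i|^{1+q}=(1+q)\int_0^{|\hat\beta_i|}\lambda^qd\lambda$. $\square$

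### 5.2 Upper bound

On $\mathcal R$ we have $2^jv_j=\lambda_j^{-\tau}$. Fix $\rho=(\tau+p)/2$, so that $\tau<\rho<p$, and put
$$
\mu(D)=\sum_{i\in D}v_i(1+|z_i|)^m,\qquad H_j(\theta,\lambda)=\big(2^{-j}N_j(\theta,\lambda)\big)^{\rho/p},
$$
$$
Z=\sup_j\,2^{-j}\sum_k(1+|z_{jk}|)^{mp/(p-\rho)}\ge1 .
$$
The averages defining $Z$ have a common mean and variances $O(2^{-j})$, so $\mathbb EZ\lesssim1$. Let $\mu_j$ be the restriction of $\mu$ to level $j$. Hölder's and Markov's inequalities give, for every array $\theta$,
$$
\mu_j\{|\theta|\ge\lambda\}\le Z\lambda_j^{-\tau}H_j(\theta,\lambda),\qquad H_j(\theta,\lambda)\le\min\big\{1,a_j(\theta)\lambda_j/\lambda\big\}^\rho .\tag{6}
$$
If $\theta\in\mathcal W$, then $w_jN_j(\theta,\lambda)\le\lambda^{-p}$, so we also have
$$
H_j(\theta,\lambda)\le\min\{1,\lambda_j/\lambda\}^\rho .\tag{7}
$$
Summing geometric series over $j\le J$ yields
$$
V_a(\lambda)\lesssim Z\max(\lambda,\lambda_J)^{-\tau},\qquad V_0(\lambda)\lesssim\lambda^{-\tau},\qquad U(t)\lesssim t^{m-\tau}.\tag{8}
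$$

If $q>\tau-1$, take $t=\varepsilon$ in (4) and (5). By (8), the loss is $\lesssim Z\varepsilon^{m-\tau}$.

If $q=\tau-1$, the Appendix shows that $P(\varepsilon)\lesssim Z\varepsilon^{m-1}$, and (4) gives the same conclusion.

If $q<\tau-1$, the integral in (5) is $\lesssim Z\lambda_J^{1+q-\tau}$. Define $t_*$ by
$$
t_*^{\,m-\tau+q}=\varepsilon^{m-1}\lambda_J^{1+q-\tau}.\tag{9}
$$
Then $t_*\ge\varepsilon$ and $t_*^{m-\tau}=\varepsilon^{m-\tau}\Delta^\kappa$. With $t=t_*$, the loss is $\lesssim Zt_*^{m-\tau}$. It is also $\lesssim1$ by (2).

Taking expectations proves the upper bound in all cases.

### 5.3 Lower bound

The arrays with entries $\pm\lambda_{j_*}$ at level $j_*$ and zero elsewhere lie in $\mathcal B$. Under uniform random signs, any estimator misses each sign with probability at least $\mathbb P(z_{01}>1)$. Hence
$$
R_{\varepsilon,J}(\mathcal B)\gtrsim\varepsilon^{m-\tau},\qquad R_{\varepsilon,J}(\mathcal W)\gtrsim\varepsilon^{m-\tau}.\tag{10}
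$$
This settles the case $q\ge\tau-1$. For the other case we need two lemmas, which will also serve for strong balls.

**Lemma 3.** *Let $(\alpha_j)_{j_*\le j\le J}$ be nonnegative with $\sum\alpha_j^q=1$, and put $\Gamma=\varepsilon^{m-1}\sum_j\alpha_j\lambda_j^{1-\tau}$. Suppose that $\Theta\supset\mathcal B$ and that $\beta$ vanishes on the levels where $\alpha_j>0$. Then, on an event $\Omega$ of probability at least $1/10$,*
$$
Z\lesssim1\qquad\text{and}\qquad\sum_iv_i|y_i|^{m-1}|\hat\beta_i|\ge\frac\Gamma{10m}.
$$

**Proof:** Let $\theta_{jk}=\alpha_j\lambda_j\operatorname{sign}(z_{jk})\mathbb 1_{|z_{jk}|\ge1}$ for $j\ge j_*$, and $\theta_{jk}=0$ otherwise. Then $\theta\in\mathcal B$. By convexity, the definition of $\hat\beta$ and (3),
$$
m\sum_iv_i|y_i|^{m-1}|\hat\beta_i|\ge\|y\|^m-\|y-\hat\beta\|^m\ge\|y\|^m-\|y-\theta\|^m\ge\Gamma X,
$$
where $X$ is a weighted average of the indicators $\mathbb 1_{|z_i|\ge1}$. Since $0\le X\le1$ and $\mathbb EX>0.3$, we have $\mathbb P(X\ge0.1)\ge0.2$. Take $\Omega=\{X\ge0.1,\ Z\le10\,\mathbb EZ\}$. $\square$

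**Lemma 4.** *Let $\Theta$ be $\mathcal B$ or $\mathcal W$. Let $j_0<j_*$ and $\lambda=\lambda_{j_0}$, let $D$ be the whole level $j_0$, and let $\beta=\lambda\mathbb 1_D$. With $G=\{i\notin D:|\hat\beta_i|\le c\min(\lambda/2,|y_i|)\}$,*
$$
\sum_{i\notin G}v_i|y_i|^{m-1}|\hat\beta_i|\lesssim Z\lambda^{m-\tau}.
$$

**Proof:** Recall that $\lambda>\varepsilon$ and $|\hat\beta_i|\le|y_i|$. The indices of $D$ contribute at most $\lambda^m\mu(D)\le Z\lambda^{m-\tau}$. Those outside $D$ with $|\hat\beta_i|>c\lambda/2$ contribute at most $\varepsilon^mV_m(c\lambda/2)$. The remaining ones satisfy $c|y_i|<|\hat\beta_i|\le\lambda$ and contribute $\lesssim U(\lambda)$. Now apply (8). $\square$

Assume $q<\tau-1$. Let $\eta\in(0,1)$ be a small constant, and let $j_0$ be the first level with $\lambda=\lambda_{j_0}\le\eta\min(1,t_*)$. It suffices to prove $R_{\varepsilon,J}(\mathcal W)\gtrsim\lambda^{m-\tau}$. If $j_0\ge j_*$, this follows from (10).

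Otherwise, take $\beta$, $D$ and $G$ as in Lemma 4, and $\alpha_J=1$ in Lemma 3. Then $\Gamma=\varepsilon^{m-1}\lambda_J^{1-\tau}$, and (9) gives
$$
\lambda^{m-\tau}\le\eta^{m-\tau+q}(\lambda_J/\lambda)^q\,\Gamma\le\eta^{m-\tau+q}\,\Gamma .\tag{11}
$$
Work on $\Omega$. For small $\eta$, Lemmas 3 and 4 give $\sum_Gv_i|y_i|^{m-1}|\hat\beta_i|\gtrsim\Gamma$. Moreover, $\sum_Gv_i|y_i|^{m-1}\lesssim\varepsilon^{m-1}\lambda_J^{-\tau}=\Gamma/\lambda_J$. By Hölder's inequality,
$$
\sum_Gv_i|y_i|^{m-1}|\hat\beta_i|^{1+q}\gtrsim\Gamma\lambda_J^q .
$$

Suppose that $|\hat\beta_i|\ge\lambda/2$ for at least half of the indices of $D$. Then Lemma 2 applies with $\xi=\lambda/2$ and $b=2^{-q/p}\lambda^{-q}$. Together with Lemma 4, it gives $(\lambda_J/\lambda)^q\Gamma\lesssim\lambda^{m-\tau}$, with a constant independent of $\eta$. This contradicts (11) for small $\eta$.

So on $\Omega$, at least half of the coefficients of $D$ are estimated with an error of at least $\lambda/2$. The loss is then at least $2^{-m-1}\lambda^{m-\tau}$, and Theorem 1 is proved. $\square$

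## 6 Proofs of the other results

### 6.1 Proof of Theorem 2

For the upper bound, repeat the proof of (4) with $t=\varepsilon$, $E=F_\varepsilon^c$ and the competitor $\theta=\beta\mathbb 1_S\in\mathcal B$. Since $|y_i|\le\varepsilon(1+|z_i|)$ on $F_\varepsilon$,
$$
\|\hat\beta-\beta\|^m\lesssim Z\varepsilon^{m-\tau}+\sum_{F_\varepsilon}v_i|y_i|^{m-1}|\hat\beta_i|\le Z\varepsilon^{m-\tau}+\varepsilon^{m-1}\int_0^\varepsilon\mu\{|\hat\beta|\ge\lambda\}\,d\lambda .
$$
If $\tau\ne1$, the integral is $\lesssim Z\varepsilon^{1-\tau}\Delta^{(\tau-1)_+}$ by (8). If $\tau=1$, then by (6) it is
$$
\lesssim Z\sum_j\min\{\varepsilon/\lambda_j,\,a_j(\hat\beta)\}\lesssim Z(1+J-j_*)^{(1-1/q)_+}.
$$
Since $1+J-j_*\asymp1+\log\Delta$, these bounds and (2) give the result.

The lower bound is (10) when $\tau<1$, so let $\tau\ge1$. In Lemma 3, take all the $\alpha_j$ equal if $\tau=1$ and $q>1$, and take $\alpha_J=1$ otherwise. The claimed rate is then of order $\min(1,\Gamma)$. Let $j_0$ be the first level for which $\lambda=\lambda_{j_0}$ satisfies $\lambda^{m-\tau}\le\eta\min(1,\Gamma)$. By (10), we may assume $j_0<j_*$. With the notation of Lemma 4 and $\eta$ small, we have $\sum_Gv_i|y_i|^{m-1}|\hat\beta_i|\gtrsim\Gamma$ on $\Omega$.

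Suppose that $|\hat\beta_i|\ge\lambda/2$ on at least half of $D$. Then $a_{j_0}(\hat\beta)^q\ge b=2^{-q-q/p}$. Set the coefficients of $D$ to zero and multiply those of $G$ by $(1+b)^{1/q}$. The new array lies in $\mathcal B$, because $(1-b)(1+b)\le1$, and its entries on $G$ have modulus at most $|y_i|/2$. The optimality of $\hat\beta$, (3) and Lemma 4 give $\Gamma\lesssim\lambda^{m-\tau}$, which is false for small $\eta$. We conclude as in section 5.3. $\square$

### 6.2 Proof of Theorem 3

Put $\sigma=s+\frac12-\frac1p>0$ and $L(\lambda)=1+\log(1/\lambda)$ for $\lambda\le1$. Here $w_j=2^{jp\sigma}$ and $v_j=2^{j\tau\sigma}$. If $\theta\in\mathcal W$, then $N_j(\theta,\lambda)=0$ unless $2^{j\sigma}\le1/\lambda$. Therefore
$$
\sum_jv_jN_j(\theta,\lambda)=\sum_{2^{j\sigma}\le1/\lambda}2^{j\sigma(\tau-p)}\,w_jN_j(\theta,\lambda)\lesssim\lambda^{-\tau}L(\lambda)^\gamma .
$$
On $\mathcal L$ this is a geometric sum. On $\mathcal C$ it follows by comparing the $l_1$ and $l_{q/p}$ norms of a vector with $O(L(\lambda))$ entries.

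The variable $Z'=\sup_{j,k}(1+|z_{jk}|)/\sqrt{1+j}$ has moments of all orders, bounded uniformly in $J$, and
$$
V_a(\lambda)\lesssim(Z')^a\lambda^{-\tau}L(\lambda)^{\gamma+a/2}.
$$
If $q>\tau-1$, apply Proposition 2 with $t=\varepsilon L(\varepsilon)^{1/2}\in[\varepsilon,1]$. The loss is $\lesssim(Z')^mt^{m-\tau}L(\varepsilon)^\gamma=(Z')^m\Psi(\varepsilon)$, which proves the first claim.

Now let $q\le\tau-1$, so that $m>1$. Let $\beta_{01}=1$ and let all other coefficients vanish. Fix $\varepsilon$, and realize the models for all $J$ with one noise sequence. Almost surely, $Y=\max_k|y_{Jk}|$ tends to infinity with $J$. We first show that the same is true of
$$
Q=\sum_iv_i|y_i|^{m-1}|\hat\beta_i|^{1+q}.
$$

Let $t=2^{-J\sigma}$, so that $v_J=t^{-\tau}$, and let $i_0$ be an index of level $J$ where $Y$ is attained. The array whose only nonzero entry is $t\operatorname{sign}(y_{i_0})$, at $i_0$, lies in $\mathcal W$. Insert it into $u=\hat\beta$ by Lemma 1. By (3), the criterion changes as follows once $Y\ge1$.

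- Shrinking outside $E$, and zeroing the entries of $E$ with $|\hat\beta_i|\ge t/(4m)$, costs $\lesssim t^{-q}Q$.
- At most two indices of $E$ remain, both at level $J$. Zeroing them costs at most $\frac12v_JY^{m-1}t$.
- Inserting the new entry gains at least $v_JY^{m-1}t$.

Since $\hat\beta$ is a minimizer, $Q\gtrsim Y^{m-1}t^{1+q-\tau}\ge Y^{m-1}\to\infty$.

Take $D=\{(0,1)\}$ and $\xi=1/2$, with $G$ as in Lemma 2. The part of $Q$ outside $G$ stays bounded as $J\to\infty$. Indeed, $D$ and the indices with $|\hat\beta_i|>c/2$ lie in a fixed finite set of levels, while those with $|\hat\beta_i|>c|y_i|$ contribute $\lesssim\|\hat\beta\|^m\lesssim1$.

If $|\hat\beta_{01}|\ge1/2$, Lemma 2 applies with $b=1$ and bounds the part of $Q$ on $G$ by a multiple of $|y_{01}|^m$. Hence, almost surely, $|\hat\beta_{01}|<1/2$ for all large $J$. Fatou's lemma proves the second claim. $\square$

### 6.3 Proof of Proposition 1

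*Part 1.* Let $\beta\in\Theta$ vanish above level $j_1$, fix $\varepsilon$, and apply Lemma 3 with $\alpha_J=1$ and $J$ large. Then $\Gamma\to\infty$ as $J\to\infty$. On $\Omega$, the levels $j\le j_1$ contribute a bounded amount to the sum in that lemma. By (6), the other levels contribute
$$
\lesssim\varepsilon^{m-1}\sum_{j>j_1}a_j(\hat\beta)\lambda_j^{1-\tau}\lesssim\Gamma\max_{j>j_1}a_j(\hat\beta).
$$
So, for large $J$, we have $\max_{j>j_1}a_j(\hat\beta)^q\ge c_0$ on $\Omega$, where $c_0>0$ depends on neither $\beta$ nor $\varepsilon$.

Let $\Sigma=\sup_{\theta\in\Theta}\sum_ja_j(\theta)^q\le C^q$, and choose $\beta$ with $\sum_ja_j(\beta)^q>\Sigma-c_0$. By continuity, there is $\delta>0$ such that $\|\theta-\beta\|\le\delta$ implies $\sum_{j\le j_1}a_j(\theta)^q>\Sigma-c_0$. Since $\hat\beta\in\Theta$, we must have $\|\hat\beta-\beta\|>\delta$ on $\Omega$ for large $J$. The risk is then at least $\delta^m/10$.

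*Part 2.* Write $\beta=\sum_r\pi_r\beta^r$ and $\hat\beta=\sum_r\pi_ru^r$ as convex combinations of elements of $\mathcal W$, with common weights. Apply Lemma 1 to each pair $(\beta^r,u^r)$ with $t=\varepsilon$. This gives $\theta^r\in\mathcal W$, and we put $\theta=\sum_r\pi_r\theta^r$. With the inner product of the loss, $\|y-\hat\beta\|\le\|y-\theta\|$ implies
$$
\|\hat\beta-\beta\|^2\le\|\theta-\beta\|^2+2\varepsilon\langle z,\hat\beta-\theta\rangle\le\sum_r\pi_r\Big(\|\theta^r-\beta^r\|^2+2\varepsilon\langle z,u^r-\theta^r\rangle\Big).
$$
By construction, $\|\theta^r-\beta^r\|^2\lesssim U(\varepsilon)\lesssim\varepsilon^{2-\tau}$. Splitting the inner product over $E$ and $E^c$ gives
$$
\langle z,u^r-\theta^r\rangle\lesssim\varepsilon V_1(\varepsilon)+\int_\varepsilon^\infty V_1(\lambda)\,d\lambda+\varepsilon^{-q}\int_0^\varepsilon\lambda^qV_1(\lambda)\,d\lambda .
$$
Since $1<\tau<1+q$, this is $\lesssim Z\varepsilon^{1-\tau}$ by (8). $\square$

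## 7 Appendix: the limiting case of Theorem 1

Let $\tau=1+q$ on $\mathcal R$. Here (5) would lose a factor $1+\log\Delta$, so we use the optimality of $\hat\beta$ a second time. We must prove that
$$
P(\varepsilon)=\sum_{i\in F_\varepsilon}v_i|y_i|^{m-1}|\hat\beta_i|^\tau\lesssim Z\varepsilon^{m-1}.\tag{12}
$$
Recall that $v_i|y_i|^{m-1}\le\varepsilon^{m-1}\mu(\{i\})$ on $F_\varepsilon$. Write $N_j(\lambda)$ and $H_j(\lambda)$ for the quantities attached to $\hat\beta$.

Call a pair $(j,\lambda)$ *heavy* if $w_jN_j(\lambda)\ge4\varepsilon^{-p}$. For any other pair, $H_j(\lambda)\le h_j=\min\{1,4(\lambda_j/\varepsilon)^\rho\}$, and we have
$$
\sum_j\lambda_j^{-\tau}h_j\lesssim\varepsilon^{-\tau}.\tag{13}
$$
Let $M$ be the maximum of $\lambda H_j(\lambda)$ over heavy pairs, with $M=0$ if there are none. The functions $N_j$ are left-continuous step functions. So, if $M>0$, the maximum is attained at some heavy pair $(j_0,\xi)$, and $M\le\xi$. Combining the definition of $M$ with (7), we get, for all $j$, $\lambda$ and $0<\delta<1$,
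$$
H_j(\lambda)\le h_j+(M/\lambda)^\delta\min\{1,\lambda_j/\lambda\}^{\rho(1-\delta)}.\tag{14}
$$
We cover $F_\varepsilon$ by four sets of indices.

*Indices with $|\hat\beta_i|>cM$.* Choose $\delta$ with $\rho(1-\delta)>\tau$. By (6), (13) and (14),
$$
\lambda^\tau\mu\{|\hat\beta|\ge\lambda\}\lesssim Z\big((\lambda/\varepsilon)^\tau+(M/\lambda)^\delta\big).
$$
Sum this over the values $\lambda=2^{-r}\varepsilon$, $r\ge1$, that exceed $cM/2$. These indices therefore contribute $\lesssim Z\varepsilon^{m-1}$ to (12). If $M=0$ the proof is complete, so assume $M>0$.

*Indices with $|\hat\beta_i|>c|y_i|$.* Since $m>\tau>1$, (8) shows that they contribute
$$
\lesssim\sum_{F_\varepsilon}v_i|\hat\beta_i|^{m-1+\tau}\lesssim\varepsilon^{m-1}.
$$

*Indices at level $j_0$.* By (6) and (7), they contribute at most
$$
Z\varepsilon^{m-1}\lambda_{j_0}^{-\tau}\int_0^\infty\tau\lambda^{\tau-1}\min\{1,\lambda_{j_0}/\lambda\}^\rho\,d\lambda\lesssim Z\varepsilon^{m-1}.
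$$

*The remaining indices.* Let $D$ be the part of $F_\varepsilon$ at level $j_0$. Since $\beta,\hat\beta\in\mathcal W$, at most $2\varepsilon^{-p}/w_{j_0}\le N_{j_0}(\xi)/2$ indices of this level lie outside $D$. Hence the hypothesis of Lemma 2 holds with
$$
b=(1-2^{-q/p})\big(w_{j_0}N_{j_0}(\xi)\big)^{q/p}\asymp\lambda_{j_0}^{-q}H_{j_0}(\xi)^{q/\rho},
$$
and $b\gtrsim\varepsilon^{-q}$ because the pair is heavy. All the remaining indices belong to the set $G$ of that lemma. By (6), they contribute
$$
\lesssim b^{-1}Z\varepsilon^{m-1}\lambda_{j_0}^{-\tau}\int_0^\varepsilon H_{j_0}(\lambda)\,d\lambda .
$$

Use (14) with $\delta=q/(\rho-1)$. Since $\rho>1+q$, we have $\delta<1$ and $\delta+\rho(1-\delta)=\rho-q>1$. The last term of (14) is thus integrable on $(0,\infty)$, and with (13) we obtain
$$
\lambda_{j_0}^{-\tau}\int_0^\varepsilon H_{j_0}(\lambda)\,d\lambda\lesssim\varepsilon^{-q}+\lambda_{j_0}^{-q}(M/\lambda_{j_0})^\delta .
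$$
By (7), $\xi/\lambda_{j_0}\le H_{j_0}(\xi)^{-1/\rho}$. As $M=\xi H_{j_0}(\xi)$, this gives $(M/\lambda_{j_0})^\delta\le H_{j_0}(\xi)^{q/\rho}$. The right-hand side above is therefore $\lesssim b$, and (12) is proved. $\square$

## References

Al-Ghattas, O. (2026) Risk reversal for least squares estimators under nested convex constraints. arXiv:2601.16041.

Aolaritei, L., Jordan, M.I., Pathak, R. and Ulichney, A. (2025) Revisiting mean estimation over $\ell_p$ balls: is the MLE optimal? arXiv:2506.10354.

Birgé, L. and Massart, P. (1993) Rates of convergence for minimum contrast estimators. *Probab. Theory Related Fields*, **97**, 113–150.

Chatterjee, S. (2014) A new perspective on least squares under convex constraint. *Ann. Statist.*, **42**, 2340–2381.

Cohen, A., DeVore, R.A. and Hochmuth, R. (2000) Restricted nonlinear approximation. *Constr. Approx.*, **16**, 85–113.

Cohen, A., DeVore, R.A., Kerkyacharian, G. and Picard, D. (2001) Maximal spaces with given rate of convergence for thresholding algorithms. *Appl. Comput. Harmon. Anal.*, **11**, 167–191.

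Donoho, D.L., Johnstone, I.M., Kerkyacharian, G. and Picard, D. (1997) Universal near minimaxity of wavelet shrinkage. In *Festschrift for Lucien Le Cam*, pp. 183–218. New York: Springer-Verlag.

Han, Q. (2021) Set structured global empirical risk minimizers are rate optimal in general dimensions. *Ann. Statist.*, **49**, 2642–2671.

Han, Q., Wang, T., Chatterjee, S. and Samworth, R.J. (2019) Isotonic regression in general dimensions. *Ann. Statist.*, **47**, 2440–2471.

Kur, G., Rakhlin, A. and Guntuboyina, A. (2020) On suboptimality of least squares with application to estimation of convex bodies. arXiv:2006.04046.

Prasadan, A. and Neykov, M. (2024) Some facts about the optimality of the LSE in the Gaussian sequence model with convex constraint. arXiv:2406.05911.

Rivoirard, V. (2006) Nonlinear estimation over weak Besov spaces and minimax Bayes method. *Bernoulli*, **12**, 609–632.

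van de Geer, S. (2000) *Empirical Processes in M-Estimation*. Cambridge: Cambridge University Press.

Wei, Y., Fang, B. and Wainwright, M.J. (2020) From Gauss to Kolmogorov: localized measures of complexity for ellipses. *Electron. J. Statist.*, **14**, 2988–3031.
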